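# Asymptotic efficiency of the pseudo best estimator with nonstationary separable covariance structures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study regression on an $N\times N$ lattice with stationary errors whose covariance is not separable. The pseudo best estimator (PBE) replaces the error covariance matrix by a Kronecker product. With autoregressive factors it is in general less efficient than the generalized least squares estimator (GLSE). We ask whether this loss is caused by separability or by the stationarity of the factors. For a regressor generated by a linear random field, such as a randomized treatment, we prove that separability costs nothing asymptotically. For every positive continuous error spectral density, nonstationary factors adapted to the regressor bring the variance ratio of the PBE to the GLSE arbitrarily close to one, with condition numbers bounded in $N$. This bound must diverge as the ratio approaches one. Efficiency is impossible on lattices of dimension three or more, and for many coefficients simultaneously.

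## 1 Introduction

Separable covariance structures are widely used for lattice data, since a Kronecker product is inverted by inverting its factors. Genton (2007) used separable approximations for prediction. Hirano (2012) used them for regression: he proposed the PBE based on a product of two autoregressive covariance functions and derived its asymptotic covariance matrix. This extended the time series results of Grenander and Rosenblatt (1957), Amemiya (1973) and Engle (1974). His formula shows that, for a regressor with a positive spectral density, the PBE is inefficient unless the true covariance is separable.

That PBE imposes two restrictions: the working covariance is a Kronecker product, and its factors are stationary. The identity $(A\otimes B)^{-1}=A^{-1}\otimes B^{-1}$ needs only the first. It is therefore natural to ask which restriction causes the loss. Two unrestricted factors have $N(N+1)$ parameters, and the GLSE of one coefficient has $N^2$ weights, so a count of parameters is exactly borderline. Positive definiteness of the factors is a further obstacle.

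The main contribution of this paper is to show that the loss can be removed entirely within the separable class. The result holds for every positive continuous spectral density, including the isotropic Matérn class, however far the covariance is from being separable. We also prove two converse results which delimit the phenomenon.

Earlier work on Kronecker approximation seeks a product close to a given matrix, in Frobenius norm (Van Loan and Pitsianis 1993) or in relative condition number (Li 2026). Our product is not close to the covariance matrix. It only reproduces the action of its inverse on the regressor. Choosing working weights to minimize the variance of the target estimator is an established idea; see Young and Shah (2024) for grouped data. We know of no earlier result showing that separable weights can attain the efficiency of the GLSE under a general nonseparable covariance.

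The proof uses the Brown measure of a non-normal operator (Brown 1986), the invariant subspaces of Haagerup and Schultz (2009) and the analytic discs of Poletsky (1991). One converse adapts the scaling argument of Mai and Speicher (2024).

Section 2 describes the model and the estimators. Section 3 states the results, and Section 4 gives examples. Section 5 lists questions that remain. Lemmas and proofs are in Appendices A and B.

## 2 Linear regression model and some estimators

For $\boldsymbol t\in\{1,\dots,N\}^2$, consider
$$y_{\boldsymbol t}=\beta x_{\boldsymbol t}+\epsilon_{\boldsymbol t}.$$
Integrals over the torus $\mathbb T^2$ are taken with respect to normalized Lebesgue measure. We assume the following.

(a) $\{\epsilon_{\boldsymbol t}\}$ is stationary with mean zero and $E[\epsilon_{\boldsymbol t}\epsilon_{\boldsymbol t+\boldsymbol h}]=\int e^{i\boldsymbol h'\boldsymbol\lambda}f(\boldsymbol\lambda)$, where $f$ is positive and continuous on $\mathbb T^2$.

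(b) $x_{\boldsymbol t}=\sum_{\boldsymbol k}\psi_{\boldsymbol k}\xi_{\boldsymbol t-\boldsymbol k}$. The $\xi_{\boldsymbol t}$ are i.i.d., independent of the errors, with mean 0, variance 1 and finite moments of all orders. The $\psi_{\boldsymbol k}$ are real and absolutely summable, and $\psi(\boldsymbol\lambda)=\sum\psi_{\boldsymbol k}e^{i\boldsymbol k'\boldsymbol\lambda}$ has no zero.

We call $f$ *separable* if $f(\boldsymbol\lambda)=f_1(\lambda_1)f_2(\lambda_2)$. Variances of estimators are conditional on the regressor, whereas probabilities refer to the regressor.

Let $\boldsymbol x,\boldsymbol y$ be the observations in lexicographic order and $\Sigma$ the covariance matrix of the errors. For real positive definite $N\times N$ matrices $A$ and $B$, define
$$\hat\beta_{GLSE}=\frac{\boldsymbol x'\Sigma^{-1}\boldsymbol y}{\boldsymbol x'\Sigma^{-1}\boldsymbol x},\qquad
\hat\beta_{PBE}=\frac{\boldsymbol x'(A\otimes B)\boldsymbol y}{\boldsymbol x'(A\otimes B)\boldsymbol x},\qquad
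L(A,B)=\frac{\operatorname{Var}\hat\beta_{PBE}}{\operatorname{Var}\hat\beta_{GLSE}}\ge1 .$$
The working covariance is thus $A^{-1}\otimes B^{-1}$. Let $L_N(K)$ be the minimum of $L(A,B)$ over all $A,B$ with condition numbers at most $K$. The minimizing factors depend on $\boldsymbol x$ and $f$, but not on $\boldsymbol y$.

We identify vectors of length $N^2$ with $N\times N$ arrays. Let $X$ be the array of $\boldsymbol x$ and $V$ that of $\Sigma^{-1}\boldsymbol x$. The array of $(A\otimes B)\boldsymbol x$ is $AXB$. Put $\|\boldsymbol u\|_\Sigma^2=\boldsymbol u'\Sigma\boldsymbol u$. Then $1/L(A,B)$ is the squared cosine of the angle between $AXB$ and $V$ in this norm, so
$$1-\frac1{L(A,B)}=\min_{c>0}\frac{\|cAXB-V\|_\Sigma^2}{\|V\|_\Sigma^2}.\tag{1}$$
By (a), $\|\cdot\|_\Sigma$ is equivalent to the Frobenius norm $\|\cdot\|_F$, uniformly in $N$.

If $V=AXB$, then $VX'=A(XBX')$. Hence, for nonsingular $X$, some PBE equals the GLSE exactly when $VX'$ is a product of two positive definite matrices. Equivalently, $VX'$ must be diagonalizable with positive eigenvalues (Wigner 1963). There is no reason for this to hold, and our task is to show that it nevertheless holds after a small perturbation of $V$.

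## 3 Asymptotic properties of $\hat\beta_{PBE}$

We first recall the result for stationary factors, in the case of one regressor.

**Theorem 1 (Hirano (2012), Theorem 4).** *Suppose that the regressor satisfies the two-dimensional Grenander conditions with regression spectral measure $M$, and that $N\max_{\boldsymbol t}x_{\boldsymbol t}^2/\|\boldsymbol x\|^2\to0$. Let $f$ satisfy (a) and be even in each coordinate. If $A^{-1}$ and $B^{-1}$ are the covariance matrices of two fixed causal autoregressions with product spectral density $g$, then*
$$\|\boldsymbol x\|^2\operatorname{Var}\hat\beta_{PBE}\to\int fg^{-2}\,dM\Big/\Big(\int g^{-1}dM\Big)^2 .$$

Under (b), $M$ has a density proportional to $|\psi|^2$, and $L(A,B)$ converges in probability to
$$L(g)=\frac{\int fg^{-2}|\psi|^2\ \int f^{-1}|\psi|^2}{(\int g^{-1}|\psi|^2)^2}.\tag{2}$$
Here $1/L(g)$ is the squared cosine of the angle between $1/g$ and $1/f$ in $L^2(f|\psi|^2)$. Product functions form a closed cone in this space. Therefore $\inf_gL(g)>1$ whenever $f$ is not separable.

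Our main result shows that this gap closes when stationarity of the factors is dropped. It needs neither axial symmetry nor a unilateral representation of the errors.

**Theorem 2.** *Under (a) and (b), for every $\delta>0$ there is $K<\infty$ such that*
$$P\{L_N(K)\le1+\delta\}\to1\qquad(N\to\infty).$$
*In particular, $\inf_{A,B}L(A,B)\to1$ in probability.*

The conclusion survives the usual nuisance terms.

**Corollary 1.** *Theorem 2 remains true for the coefficient of $x_{\boldsymbol t}$, with the same $K$ and $\delta$ replaced by $2\delta$, if the model also contains either*

*(i) nuisance regressors all of whose linear combinations are arrays of rank at most $r_N=o(N)$, or*

*(ii) a fixed number of further regressors of type (b), independent of each other and of $x_{\boldsymbol t}$.*

Case (i) includes an intercept, polynomial and harmonic trends, and row and column effects.

The next theorem shows that $K$ must depend on $\delta$. In particular, Theorem 2 does not come from an exact solution of $V=AXB$ with uniformly bounded condition numbers.

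**Theorem 3.** *Assume (a) and (b), and let $f$ be nonseparable. For every $K<\infty$ there is $\delta>0$ such that $P\{L_N(K)>1+\delta\}\to1$.*

The last theorem places no restriction on the condition numbers. Consider the lattice $\{1,\dots,N\}^d$ with a fixed number $p$ of regressors, and the PBE with working precision matrix $Q=A_1\otimes\cdots\otimes A_d$. Take the largest ratio of its variance to that of the GLSE over all linear combinations of the coefficients. Let $L_N^*$ be the infimum of this quantity over positive definite $A_1,\dots,A_d$.

**Theorem 4.** *Let $f$ be positive and continuous on $\mathbb T^d$, and not a product of $d$ functions of one variable. Let all values of the regressors be independent standard normal variables. There are $\delta_0>0$ and $p_0$, depending only on $f$, such that $P\{L_N^*>1+\delta_0\}\to1$ if $d\ge3$, or if $d=2$ and $p\ge p_0$.*

Thus on a plane each of many coefficients can be estimated efficiently with its own pair of factors, by Corollary 1, but no single pair serves them all.

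## 4 Examples

**Isotropic Matérn errors.** The sampled Matérn field satisfies (a). Up to powers of $h$, its covariance $\gamma$ decays like $e^{-\kappa h}$ at lag $(h,0)$ and like $e^{-\sqrt2\kappa h}$ at lag $(h,h)$, for some $\kappa>0$. So $\gamma(h,h)\gamma(0,0)\ne\gamma(h,0)\gamma(0,h)$ for large $h$, and $f$ is not separable. For a treatment assigned by independent random signs, Theorem 2 gives asymptotic efficiency for every range and smoothness. By Corollary 1, the trends used in the experiments of Hirano (2012) may be included in the model.

**An arbitrarily large gain.** For $0<r<1$, let
$$\frac1{f(\boldsymbol\lambda)}=1+2\sum_{j\ge1}r^j\cos j\lambda_1\cos j\lambda_2,\qquad\psi=f^{-1/2}.$$
The series is the average of the Poisson kernel at $\lambda_1+\lambda_2$ and at $\lambda_1-\lambda_2$, so it is positive. Now $f|\psi|^2=1$, and minimizing (2) amounts to finding the best rank one approximation of the kernel $1/f$. Its singular values are $1,r,r^2,\dots$, and its leading singular functions are constant. Hence
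$$\inf_gL(g)=\frac1{1-r^2},$$
attained by ordinary least squares. No autoregressive factors improve on least squares, whose loss is unbounded as $r\to1$. Nonstationary factors reduce the ratio to one for every $r$.

**The regression spectrum does not decide efficiency.** Let $x_{\boldsymbol t}=\xi^{(1)}_{t_1}\xi^{(2)}_{t_2}$, with independent random signs. This regressor has the same regression spectral measure as an i.i.d. field, but every $AXB$ has rank one. Distinct shifts of $\xi^{(j)}$ are asymptotically orthogonal. Approximating $1/f$ by trigonometric polynomials therefore shows that the singular values of $V/N$ converge to those of the kernel $1/f$. If $f$ is not separable, the second of these is positive, and (1) keeps $\inf_{A,B}L(A,B)$ away from one.

## 5 Conclusion and future studies

For one coefficient of a linear random field regressor on a plane, the asymptotic loss of the separable PBE can be removed by giving up stationarity of the factors. The price is a growing condition number.

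Theorem 2 is an existence result about statistical efficiency. The construction uses $f$ and $\Sigma^{-1}\boldsymbol x$, so it offers no computational saving by itself, and the proof gives no explicit bound on $K$. The growth of $K$ as $\delta\to0$, and a direct algorithm for the factors, remain to be found. We also do not know whether $p_0=2$ suffices in Theorem 4.

## Appendix A: Technical lemmas

Let $\mathcal M$ be the tracial ultraproduct, along a free ultrafilter $\omega$, of complex matrix algebras whose orders tend to infinity. It is a $\mathrm{II}_1$ factor with trace $\tau$, and $\|z\|_2=\tau(z^*z)^{1/2}$. An element is *real* if it is fixed by entrywise conjugation $z\mapsto\bar z$. For a real projection $e\ne0$, the corner $e\mathcal Me$ is an ultraproduct of the same kind, and we give it its normalized trace. The following facts follow by lifting to matrices.

**(R1)** $\mathcal M$ contains real projections of every trace, and a unital real copy of every $M_m(\mathbb R)$.

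**(R2)** A projection $e$ has a subprojection $e'$ with $e'\overline{e'}=0$ of any prescribed trace at most $\tau(e)/2$. Indeed, a subspace of $\mathbb C^n$ of dimension $k$ contains an isotropic subspace of dimension $\lfloor k/2\rfloor$.

**(R3)** Two real normal elements with finite spectra can be brought, by conjugating one with a real unitary, to a $\|\cdot\|_2$-distance equal to the Wasserstein distance $W_2$ of their distributions. To see this, realize an optimal coupling by complex diagonal matrices and regard these as real matrices of twice the order.

Let $\Delta(z)=\exp\tau(\log|z|)$ be the Fuglede–Kadison determinant, which is multiplicative. The Brown measure $\mu_z$ is the probability measure on the spectrum of $z$ whose logarithmic potential
$$U_{\mu_z}(\alpha)=\int\log|\alpha'-\alpha|\,d\mu_z(\alpha')$$
equals $\log\Delta(z-\alpha)$. We use these published results.

**(B)** (Brown 1986.) $\mu_z$ is invariant under similarity, and $\mu_{q(z)}$ is the image of $\mu_z$ under the polynomial $q$. For block triangular $z$, it is the weighted average of the Brown measures of the diagonal blocks.

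**(HS1)** (Haagerup and Schultz 2009, Theorem 1.1.) For a Borel set $S$, there is a largest $z$-invariant projection on which the Brown measure of $z$ is concentrated on $S$. The compression of $z$ to its complement has Brown measure concentrated off $S$. By maximality, the projection is real if $z$ is real and $S$ is symmetric about the real axis.

**(HS2)** (Ibid., Theorem 2.2.) The distribution of $(z^{*n}z^n)^{1/2n}$ converges weakly to the law of $|\alpha|$ under $\mu_z$.

**(P)** (Poletsky 1991.) Let $u$ be continuous on an open disc $D$. Let $\tilde u(\alpha)$ be the infimum of the mean of $u\circ\varphi$ on the unit circle, over holomorphic maps $\varphi$ of the closed unit disc into $D$ with $\varphi(0)=\alpha$. Then $\tilde u$ is subharmonic. By Taylor approximation, polynomials $\varphi$ suffice.

**(KS)** (Knopp and Sinkhorn 1968.) For continuous $k>0$ on $\mathbb T^2$, there are continuous $a,b>0$ such that $a(\lambda_1)k(\boldsymbol\lambda)b(\lambda_2)$ is *doubly stochastic*: its average over either variable is 1.

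Finally, write $T_N(\phi)$ for the Toeplitz matrix with symbol $\phi$ on the $d$-dimensional lattice, so that $\Sigma=T_N(f)$. For continuous $F$,
$$\|F(T_N(f))-T_N(F\circ f)\|_F=o(N^{d/2}).\tag{A.1}$$
Indeed, the difference has rank $O(N^{d-1})$ when $F$ is a polynomial and $f$ a trigonometric polynomial, and the general case follows by uniform approximation.

**Typical sequences.** Fix $\theta\in(0,1]$, and put $n=\lfloor\theta N\rfloor$ and $m=n+N$. Let $X^\theta,V^\theta,\Xi$ be the first $n$ rows of $X$, $V$ and $(\xi_{\boldsymbol t})$. For a trigonometric polynomial $\phi=\sum\phi_{\boldsymbol k}e^{i\boldsymbol k'\boldsymbol\lambda}$, put
$$\Xi[\phi]=\sum\phi_{\boldsymbol k}U_1^{k_1}\,\Xi\,U_2^{k_2}.$$
Here $U_1,U_2$ are cyclic shifts of orders $n,N$, oriented so that $U_1^{k_1}\Xi U_2^{k_2}$ has entries $\xi_{\boldsymbol t-\boldsymbol k}$ away from the boundary. In probability,
$$N^{-2}\|X^\theta-\Xi[\phi]\|_F^2\to\theta\!\int|\psi-\phi|^2,\qquad N^{-2}\|V^\theta-\Xi[\phi]\|_F^2\to\theta\!\int|\psi/f-\phi|^2.\tag{A.2}$$
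The means converge by (A.1), since the boundary contains only $O(N)$ sites. The variances are $O(N^{-2})$, because the squared norms are quadratic forms in $\xi$ with bounded operator norm and rank at most $N^2$.

Complete $\Xi$, with independent copies of $\xi_{\boldsymbol t}$, to a real symmetric matrix of order $m$ whose upper right block is $\Xi$. Divide by $\sqrt m$ to obtain a Wigner matrix $H$. With probability tending to one, $\|H\|\le3$. Moreover, $H$ is asymptotically standard semicircular and free from $U_1\oplus0$ and $0\oplus U_2$ (Anderson, Guionnet and Zeitouni 2010, Theorem 5.4.5).

Call a sequence of realizations, of sizes $N_k\to\infty$, *typical* if $\|H\|\le3$ and all these limits hold along it. We require (A.2) both for $\theta$ and for 1, for all $\phi$ with rational coefficients. These are countably many conditions. Hence, if events $\mathcal E_{k,N}$ satisfy $\limsup_NP(\mathcal E_{k,N})>0$ for every $k$, there is a typical sequence whose $k$th member lies in $\mathcal E_{k,N_k}$.

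Along a typical sequence, form the ultraproduct $\mathcal M$ of the algebras $M_m(\mathbb C)$. Let $p_1,p_2$ be the projections on the first $n$ and the last $N$ coordinates. We regard $n\times N$ arrays as upper right blocks.

**Lemma 1.** *There is a linear map $\phi\mapsto c[\phi]$ from $C(\mathbb T^2)$ to $p_1\mathcal Mp_2$ with the following properties.*

*(i) $\|c[\phi]\|\le2\|\phi\|_\infty$, and $c[\phi]$ is real if $\phi(-\boldsymbol\lambda)=\overline{\phi(\boldsymbol\lambda)}$.*

*(ii) The joint $*$-distribution of $c[\phi_1]$ and $c[\phi_2]$ is unchanged if $\phi_1,\phi_2$ are multiplied by the same continuous function of modulus one.*

*(iii) $m^{-1/2}X^\theta$ and $m^{-1/2}V^\theta$ differ from representatives of $x=c[\psi]$ and $v=c[\psi/f]$ by matrices whose normalized Frobenius norms tend to 0 along $\omega$.*

*(iv) If $\theta<1$, then $xx^*$ is invertible in $p_1\mathcal Mp_1$.*

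*(v) Let $\theta=1$, let $\phi$ have no zero, and let $\pi_\phi$ be the scaling of $|\phi|^2$ given by (KS). For every continuous doubly stochastic $\varpi$,*
$$\log\Delta(c[\phi]c[\phi]^*)=C_0+\int\varpi\log(|\phi|^2/\pi_\phi),$$
*where $C_0$ is a finite constant and $\Delta$ is taken in $p_1\mathcal Mp_1$.*

*Proof.* Let $s,u_1,u_2$ be the classes of $H$, $U_1\oplus0$ and $0\oplus U_2$, with the convention $u_j^0=p_j$. For trigonometric polynomials, define $c[\phi]=\sum\phi_{\boldsymbol k}u_1^{k_1}su_2^{k_2}$. This is the class of $m^{-1/2}\Xi[\phi]$.

We compute distributions in the Fock model of a semicircular element free from $\mathcal D=C^*(u_1,u_2)$ (Shlyakhtenko 1998). There $s=\ell+\ell^*$, and $\ell^*d\ell=\tau(d)$ for $d\in\mathcal D$. The expectation of a word is $\tau(d)$ if this relation reduces it to $d\in\mathcal D$, and is zero otherwise. We have $c[\phi]=\ell_1[\phi]+\ell_2[\phi]^*$, where
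$$\ell_1[\phi]=\sum\phi_{\boldsymbol k}u_1^{k_1}\ell u_2^{k_2},\qquad\ell_2[\phi]^*=\sum\phi_{\boldsymbol k}u_1^{k_1}\ell^*u_2^{k_2}.$$
Let $E_j$ denote averaging over $\lambda_j$. Direct multiplication gives $\ell_1[\phi]^*\ell_2[\chi]=0$ and
$$\ell_1[\phi]^*\ell_1[\chi]=\tau(p_1)\,(E_1\bar\phi\chi)(u_2),\qquad\ell_2[\phi]^*\ell_2[\chi]=\tau(p_2)\,(E_2\phi\bar\chi)(u_1).\tag{A.3}$$
Multiplying $\ell_1[\phi]$, $\ell_2[\phi]^*$ or $c[\phi]$ by $a(u_1)$ on the left and $b(u_2)$ on the right replaces $\phi$ by $a\phi b$.

By (A.3), $\|\ell_j[\phi]\|\le\|\phi\|_\infty$. Since $\tau$ is faithful, operator inequalities in the Fock model pass to $\mathcal M$. Thus $c[\cdot]$ extends to $C(\mathbb T^2)$ and (i) holds. Reducing words by (A.3) shows that all moments depend on $\phi_1,\phi_2$ only through the products $\bar\phi_i\phi_j$, which gives (ii). Statement (iii) follows from (A.2) by letting $\phi$ tend uniformly to $\psi$ or $\psi/f$.

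For $\phi$ without zeros, take $a,b$ from (KS) so that $\tilde\phi=a^{1/2}\phi\,b^{1/2}$ satisfies $|\tilde\phi|^2=\pi_\phi$. Then
$$\ell_1[\tilde\phi]^*\ell_1[\tilde\phi]=\tau(p_1)p_2,\qquad\ell_2[\tilde\phi]^*\ell_2[\tilde\phi]=\tau(p_2)p_1.$$
If $\theta<1$, then $c[\tilde\phi]^*$ is bounded below on the range of $p_1$ by $\tau(p_2)^{1/2}-\tau(p_1)^{1/2}>0$. Taking $\phi=\psi$ and undoing the scaling proves (iv).

If $\theta=1$, the relations are the same as for $\tilde\phi=1$. So $c[\tilde\phi]c[\tilde\phi]^*$ has a fixed Marchenko–Pastur law, whose logarithmic mean $C_0$ is finite. Identify $p_2$ with $p_1$ and use the multiplicativity of $\Delta$ to obtain
$$C_0=\log\Delta(c[\phi]c[\phi]^*)+\int\log a+\int\log b.$$
The last two terms add up to $\int\varpi\log(\pi_\phi/|\phi|^2)$, which proves (v). $\square$

The next lemma is the key step. It compares the non-normal element $vx^*$ with a positive one.

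**Lemma 2.** *Let $z_0=c[f^{-1/2}\psi]\,c[f^{-1/2}\psi]^*$. In $p_1\mathcal Mp_1$,*
$$\Delta(vx^*-\alpha)\ge\Delta(z_0-\alpha)\qquad\text{for every }\alpha\in\mathbb C.$$

*Proof.* Put
$$z_\zeta=c[f^{-1/2-\zeta}\psi]\;c[f^{-1/2+\bar\zeta}\psi]^*,\qquad F(\zeta)=\log\Delta(z_\zeta-\alpha).$$
By Lemma 1(i), $z_\zeta$ is an entire function of $\zeta$, and $z_{1/2}=vx^*$.

The function $F$ is subharmonic or identically $-\infty$. Indeed, lift the power series of $z_\zeta-\alpha$ to entire matrix functions $Z(\zeta)$. For $\eta>0$, the Cauchy–Binet formula writes $\det(Z^*Z+\eta I)$ as a sum of squared moduli of entire functions, so its logarithm is subharmonic. Normalize, pass to the limit along $\omega$, and let $\eta\downarrow0$.

For $\zeta=\sigma+i\rho$, the two symbols defining $z_\zeta$ are those defining $z_\sigma$, both multiplied by $f^{-i\rho}$. By Lemma 1(ii), $F$ depends only on $\sigma$. It is therefore convex in $\sigma$.

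Since $f(-\boldsymbol\lambda)=f(\boldsymbol\lambda)$, the element $z_\sigma$ is real. Also $z_{-\sigma}=z_\sigma^*$. Hence
$$F(-\sigma)=\log\Delta(z_\sigma-\bar\alpha)=F(\sigma).$$
An even convex function is smallest at 0, so $F(1/2)\ge F(0)$. $\square$

The last lemma turns such an inequality into an approximation. It combines three classical devices: the weighted norm of Rota (1960), the approximation of Jensen measures by analytic discs (Bu and Schachermayer 1992), and the cutting of a cyclic shift into a nilpotent one. For the related problem of normal limits of nilpotents in operator norm, see Skoufranis (2012).

**Lemma 3.** *Let $z\in\mathcal M$ be real. Suppose that $U_{\mu_z}\ge U_\nu$ on $\mathbb C$ for a compactly supported probability measure $\nu$ on $[0,\infty)$. Then $z$ is a $\|\cdot\|_2$-limit of products of two real, positive, invertible elements.*

*Proof.* Put $\mu=\mu_z$ and $C=\max(1,\|z\|)$, and fix $\eta>0$. Constants in $O(\eta)$ depend only on $C$.

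*Step 1. There is a real $z_1$, annihilated by a real polynomial with simple roots, such that $\|z-z_1\|_2=O(\eta)$ and $W_2(\mu_{z_1},\mu)=O(\eta)$.*

Choose $b_0>0$ so that $S_0=\{0<|\operatorname{Im}\alpha|<b_0\}$ has $\mu(S_0)\le\eta^2$. Let $r\le\eta$ be small. Partition the rest of the disc $\{|\alpha|\le C\}$ into finitely many symmetric Borel sets $S_i$, each within distance $r$ of the roots of a polynomial $q_i$. Here either $q_i=\alpha-\alpha_i$ with $\alpha_i$ real, or $q_i=(\alpha-\alpha_i)(\alpha-\bar\alpha_i)$ with $\operatorname{Im}\alpha_i\ge b_0$. In both cases $|\alpha_i|\le C$.

By (HS1) and (B), $z$ is block upper triangular with respect to real projections. Its diagonal blocks $t_i$ have as Brown measures the normalized restrictions of $\mu$ to the $S_i$. Replace $t_0$ by 0, at a cost of at most $C\eta$.

Fix $i\ge1$ and work in the corner of $t=t_i$, writing $q=q_i$. The Brown measure of $y=q(t)/(3Cr)$ lies in $\{|\alpha|\le2/3\}$. By (HS2), the support projection of $(y^{*k}y^k-1)_+$ has trace $\kappa_k\to0$. Put
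$$h=\sum_{j<k}y^{*j}y^j\ge1.$$
Since $t$ and $y$ commute, $t^*ht\le C^2h$ and $y^*hy\le\|y\|^2h$. Moreover, $y^*hy\le h+(y^{*k}y^k-1)_+$. Thus $h^{1/2}yh^{-1/2}$ has norm at most $\|y\|$, and it is a contraction on a projection of trace $1-\kappa_k$. For large $k$, the element $\tilde t=h^{1/2}th^{-1/2}$ consequently satisfies
$$\|\tilde t\|\le C,\qquad\|q(\tilde t)\|_2\le6Cr.$$

Let $g=\frac12\log h$, so that $t=e^{-g}\tilde te^g$. For $\Lambda>0$ and $\vartheta\in[0,\Lambda)$, let $e_j$ be the spectral projections of $g$ for the intervals $I_j=[\vartheta+j\Lambda,\vartheta+(j+1)\Lambda)$. Only finitely many are nonzero. Put
$$l=\sum_{j>j'}e_jte_{j'},\qquad d=\operatorname{diag}t=\sum_je_jte_j.$$
The measure on $\mathbb R^2$ defined by $\Gamma(I\times J)=\|1_I(g)\tilde t\,1_J(g)\|_2^2$ has mass at most $C^2$, and
$$\|e_jte_{j'}\|_2^2=\int_{I_j\times I_{j'}}e^{-2(\sigma-\sigma')}\,d\Gamma(\sigma,\sigma').$$
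For uniformly distributed $\vartheta$, points $\sigma>\sigma'$ fall in different intervals with probability at most $(\sigma-\sigma')/\Lambda$. Hence some $\vartheta$ gives $\|l\|_2^2\le C^2/\Lambda$.

Within each block the similarity $e^g$ has condition number at most $e^\Lambda$, so $\|\operatorname{diag}q(t)\|_2\le6Cre^\Lambda$. Since $\operatorname{diag}(t^2)-d^2=\operatorname{diag}(lt+tl)$, we obtain
$$\|q(d)\|_2\le6Cre^\Lambda+2C^2\Lambda^{-1/2}=:\varepsilon.$$

We next find a real block diagonal $d'$ with $q(d')=0$ and $d'\approx d$. Here $\approx$ means equality up to $\varepsilon$ times a constant depending only on $C$ and $b_0$, in the norm $\|\cdot\|_2$. If $q$ is linear, take $d'=\alpha_i$. Otherwise put
$$J=\frac{d-\operatorname{Re}\alpha_i}{\operatorname{Im}\alpha_i},\qquad R=(1+J^*J)^{1/2},\qquad J_1=RJR^{-1}.$$
Then $J^2\approx-1$, so $J_1^2\approx-1$ and
$$J_1^*J_1=R^{-1}(J^*J+J^{*2}J^2)R^{-1}\approx1.$$
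It follows that $J_1^*\approx-J_1$. Take the polar part of $(J_1-J_1^*)/2$, and complete it on its kernel, block by block, to a real skew-adjoint unitary $J_2$, using (R1). Then $J_2\approx J_1$, and $d'=\operatorname{Re}\alpha_i+(\operatorname{Im}\alpha_i)R^{-1}J_2R$ has the required properties.

Choose $\Lambda$ large and then $r$ small, independently of $i$. The block upper triangular element $t-l-d+d'$ is then within $\eta$ of $t$. Make this replacement for each $i$.

Finally, add small real scalars to the finitely many diagonal blocks so that their sets of roots become disjoint. The resulting $z_1$ is annihilated by the product of the shifted polynomials, which has simple roots. By (B) and symmetry, its Brown measure arises from $\mu$ by moving points of $S_i$, $i\ge1$, by $O(\eta)$, and points of $S_0$ by $O(1)$. This proves Step 1.

*Step 2. The element $z_1$ is within $\eta$ of a real block upper triangular element whose diagonal blocks are normal with distribution $\mu_1=\mu_{z_1}$, except for one zero block.*

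The element $z_1$ is similar to a normal element with finite spectrum. So for each atom $\alpha$ of $\mu_1$, the projection on $\ker(z_1-\alpha)$ has trace $m_\alpha=\mu_1(\{\alpha\})$. Let $\kappa=\min m_\alpha/4$.

Choose successively mutually orthogonal projections $e_\alpha$ under these kernel projections, with $\tau(e_\alpha)=\kappa m_\alpha$ and $e_{\bar\alpha}=\overline{e_\alpha}$. This is possible by (R1) and (R2). Indeed, the projections already chosen have a real sum of trace at most $\kappa$. The part of the next kernel orthogonal to them has trace at least $m_\alpha-\kappa\ge2\kappa m_\alpha$.

The sum $e=\sum e_\alpha$ is real and has trace $\kappa$, and $z_1e=\sum\alpha e_\alpha$. Thus $e$ is invariant, and the corresponding block is normal with distribution $\mu_1$. The compression of $z_1$ to $1-e$ is annihilated by the same polynomial and, by (B), again has Brown measure $\mu_1$.

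Repeat the construction in that corner. After $k$ repetitions, the remaining block has norm at most $\|z_1\|$ and occupies a projection of trace $(1-\kappa)^k$. For large $k$, replace it by 0.

*Step 3. A real normal element with distribution $\mu_1$ is within $O(\eta)$ of a real element annihilated by a polynomial with all roots in $[0,\infty)$.*

Let $D$ be an open disc centred at 0 containing the supports of $\mu$ and $\nu$. Outside a slightly smaller disc, $U_\mu-U_\nu$ is nonnegative and harmonic, including at infinity, where it vanishes. By the minimum principle it vanishes throughout that region.

Hence $\mu$ and $\nu$ give the same integral to harmonic functions. The Riesz decomposition and the inequality $U_\mu\ge U_\nu$ now show that $\int w\,d\mu\ge\int w\,d\nu$ for every subharmonic $w$ on $D$.

Let $\mathcal J$ consist of the images of the uniform measure on the unit circle under polynomials $\varphi$ that map the closed unit disc into $D$ and have $\varphi(0)\in[0,\infty)$. For real $u\in C(\bar D)$, (P) gives
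$$\int u\,d\mu\ge\int\tilde u\,d\mu\ge\int\tilde u\,d\nu\ge\inf_{\mu'\in\mathcal J}\int u\,d\mu'.$$
By the Hahn–Banach theorem, $\mu$ lies in the weakly closed convex hull of $\mathcal J$.

Let $C_k$ and $N_k^0$ be the cyclic and the nilpotent shift of order $k$. The matrix $\varphi(C_k)$ is normal, and its eigenvalue distribution tends to the measure defined by $\varphi$. The matrix $\varphi(N_k^0)$ has the single eigenvalue $\varphi(0)$. Their difference has bounded norm and rank at most $\deg\varphi$.

Take direct sums according to a rational convex combination, and regard them as real matrices of twice the order. This last operation symmetrizes the eigenvalue distribution, and $\mu$ is already symmetric. We obtain two real matrices at normalized Frobenius distance at most $\eta$. The first is normal, with distribution within $\eta$ of $\mu$ in $W_2$. The second has all its eigenvalues in $[0,\infty)$. Step 3 follows from (R1) and (R3).

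*Step 4. Conclusion.*

Apply Step 3 to each normal block of Step 2. We obtain a real $z_2$ with $\|z-z_2\|_2=O(\eta)$, annihilated by some $\prod_j(\alpha-\alpha_j)$ with all $\alpha_j\ge0$.

The kernels of the successive partial products make $z_2$ block triangular with scalar diagonal blocks $\alpha_j$. Perturb these scalars to distinct positive numbers $\alpha_j'$. The result is $z_3=\sum\alpha_j'P_j$, with real idempotents satisfying $\sum P_j=1$ and $P_iP_j=0$ for $i\neq j$. Therefore
$$z_3=\Big(\sum P_j^*P_j\Big)^{-1}\Big(\sum\alpha_j'P_j^*P_j\Big),$$
and both factors are real, positive and invertible. $\square$

## Appendix B: Proofs of Theorems 2–4

**Proof of Theorem 2.** Suppose that no $K$ works for some $\delta>0$. Let $\eta>0$ be small, and choose $\theta<1$ with $(1-\theta)\int|\psi/f|^2\le\eta^2$. There is a typical sequence with $L_{N_k}(k)>1+\delta$ for every $k$.

Since $z_0\ge0$, Lemma 2 shows that Lemma 3 applies to $vx^*$ in $p_1\mathcal Mp_1$, with $\nu$ the distribution of $z_0$. By Lemma 1(iv), we can therefore choose real positive invertible $a,h\in p_1\mathcal Mp_1$ such that
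$$v_1=v+(ah-vx^*)(xx^*)^{-1}x$$
satisfies $\|v_1-v\|_2\le\eta$. Note that $v_1x^*=ah$. Put
$$v_2=a^{-1}v_1,\qquad e=p_2-x^*(xx^*)^{-1}x,\qquad b=v_2^*h^{-1}v_2+e.$$
Since $xv_2^*=h$ and $xe=0$, we have $xb=v_2$. Thus $axb=v_1$.

The element $b$ is real and positive, and we check that it is invertible in $p_2\mathcal Mp_2$. A vector $u$ in the range of $p_2$ can be written as $eu+x^*u'$, and then $v_2u=v_2eu+hu'$. So $\|u\|$ is bounded by a constant times $\|eu\|+\|v_2u\|$. On the other hand, $\langle bu,u\rangle=\|h^{-1/2}v_2u\|^2+\|eu\|^2$.

Lift $a$ and $b$ to real symmetric matrices $A_0$ and $B$, of orders $n$ and $N$, with the same spectral bounds. By Lemma 1(iii) and $m\le2N$,
$$\lim_\omega N^{-2}\|A_0X^\theta B-V^\theta\|_F^2\le4\eta^2.$$
Put $A=A_0\oplus\eta_1I_{N-n}$, where $\eta_1>0$ satisfies $\eta_1^2\|b\|^2\int|\psi|^2\le\eta^2$. By (A.2), the last $N-n$ rows contribute at most $4\eta^2$. Hence
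$$\lim_\omega N^{-2}\|AXB-V\|_F^2\le8\eta^2,\qquad\text{while}\qquad N^{-2}\|V\|_F^2\to\int|\psi/f|^2.$$

If $\eta$ was chosen small enough in terms of $\delta$, $f$ and $\psi$, then (1) gives $L(A,B)\le1+\delta$ for infinitely many $k$. The condition numbers of $A$ and $B$ are bounded in $k$. This contradicts $L_{N_k}(k)>1+\delta$. $\square$

**Proof of Corollary 1.** Take the factors of Theorem 2, which are functions of $X$ alone, normalized by $\|A\|=\|B\|=1$. Put $Q=A\otimes B$, and let the columns of $Z$ be an orthonormal basis of the span of the nuisance regressors. The weight vector of the PBE of $\beta$ is proportional to
$$Q\boldsymbol x-QZ(Z'QZ)^{-1}Z'Q\boldsymbol x.$$
The second term has norm at most $K^2\|Z'Q\boldsymbol x\|$.

In case (i), $\|Z'Q\boldsymbol x\|\le\sqrt{r_N}\,\|X\|=o_p(N)$, since the summability in (b) gives $\|X\|=O_p(\sqrt N)$. In case (ii), independence gives $\|Z'Q\boldsymbol x\|=O_p(1)$.

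As $\|Q\boldsymbol x\|$ is of order $N$ and $\boldsymbol x'Q\boldsymbol x$ of order $N^2$, the variance of the PBE changes by a factor $1+o_p(1)$. Adding regressors cannot decrease the variance of the GLSE. $\square$

**Proof of Theorem 3.** If the assertion fails for some $K$, there is a typical sequence, with $\theta=1$, along which $L_{N_k}(K)\to1$. By (1), there are factors with $\|A\|=1$ and condition numbers at most $K$ such that $\|AXB-V\|_F=o(N)$. Both $\|X\|_F$ and $\|V\|_F$ are of order $N$, so the eigenvalues of $B$ stay bounded above and away from zero.

Hence $v=axb$ in $\mathcal M$, with $a,b$ positive and invertible in their corners. Then $vx^*=a(xbx^*)$ is similar to a positive element, and its Brown measure $\mu$ lies in $[0,\infty)$.

Let $\nu$ be the distribution of $z_0$. By Lemma 2 and the minimum principle, as in Step 3 above, $U_\mu=U_\nu$ near infinity. Both potentials are harmonic off a compact real interval, so they agree off that interval. Being subharmonic, they agree everywhere. At $\alpha=0$, this gives $\Delta(vx^*)=\Delta(z_0)$.

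Let $\pi_j$ be the doubly stochastic scaling of $f^{-j}|\psi|^2$, for $j=0,1,2$. Lemma 1(v), with $\varpi=\pi_1$, yields
$$\begin{aligned}0&=\log\Delta(vv^*)+\log\Delta(xx^*)-2\log\Delta(z_0)\\&=\int\pi_1\log\frac{\pi_1}{\pi_0}+\int\pi_1\log\frac{\pi_1}{\pi_2}.\end{aligned}$$
Both terms are Kullback–Leibler divergences, so $\pi_0=\pi_1$. But $\pi_0/\pi_1$ is $f$ times a positive product function. Thus $f$ is separable, a contradiction. $\square$

**Proof of Theorem 4.** Put $n=N^d$ and $T=\Sigma^{-1}$, and rescale $f$ so that $\|T\|\le1$. For a positive definite Kronecker product $Q$, define
$$S(Q)=(I+Q)^{-1},\qquad R(Q)=S(Q)(Q-T)=I-S(Q)(I+T).$$
Then $\|R(Q)\|\le2$, whatever the condition number of $Q$.

We first show that there is $\kappa>0$ such that, for all large $N$ and all such $Q$,
$$\|R(Q)\|_F^2\ge\kappa n.\tag{B.1}$$
Otherwise $\|S(Q)-S(T)\|_F=o(\sqrt n)$ along some sequence. Fix $\sigma\in\mathbb R$. The function $u\mapsto(1/u-1)^{i\sigma}$ is bounded and continuous on $(0,1)$, and the spectrum of $S(T)$ stays in a compact subset of this interval. Expanding in the two eigenbases gives $\|Q^{i\sigma}-T^{i\sigma}\|_F=o(\sqrt n)$. By (A.1), we may replace $T^{i\sigma}$ by $T_N(f^{-i\sigma})$.

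Let $\boldsymbol e_{\boldsymbol\lambda}$ be the unit Fourier vector of frequency $\boldsymbol\lambda$. The map $G\mapsto\boldsymbol e_{\boldsymbol\lambda}^*G\boldsymbol e_{\boldsymbol\lambda}$ is a contraction from the norm $n^{-1/2}\|\cdot\|_F$ to $L^2(\mathbb T^d)$. It sends the Kronecker product $Q^{i\sigma}$ to a product function, and it sends a Toeplitz matrix to the Fejér mean of its symbol. Product functions form a closed set, so $f^{-i\sigma}$ is one for every $\sigma$. Then $\log f$ is a sum of functions of one variable, contrary to assumption. This proves (B.1).

Let $\mathbf X$ be the $n\times p$ design matrix. Suppose that $Q$ has variance ratio at most $1+2\delta_0$ for every linear combination. Choose generalized eigenvectors $\boldsymbol u_1,\dots,\boldsymbol u_p$ of Euclidean length one, orthogonal for $\mathbf X'T\mathbf X$, with
$$\mathbf X'Q\mathbf X\boldsymbol u_j=\alpha_j\mathbf X'T\mathbf X\boldsymbol u_j.$$
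The vectors $Q\mathbf X\boldsymbol u_j/\alpha_j$ and $T\mathbf X\boldsymbol u_j$ are the weights of the PBE and the GLSE of the same linear combination. By Pythagoras' theorem,
$$\|(Q/\alpha_j-T)\mathbf X\boldsymbol u_j\|_\Sigma^2\le2\delta_0\|T\mathbf X\boldsymbol u_j\|_\Sigma^2.$$
With probability tending to one, $\|\mathbf X\|\le2\sqrt n$. On that event,
$$\|R(Q/\alpha_j)\mathbf X\boldsymbol u_j\|\le C\sqrt{\delta_0n},\qquad j=1,\dots,p,\tag{B.2}$$
where $C$ depends only on $f$. Since $\mathbf X'T\mathbf X/n$ converges to a positive multiple of $I$, the $\boldsymbol u_j$ are within $o_p(1)$ of an orthonormal basis.

We now discretize. Fix $\eta>0$. The tuples $(S(Q/\alpha_j))_{j\le p}$ have an $\eta$-net in operator norm, consisting of tuples of the same form, with at most $\exp\{C_\eta N^2+o(N^2)\}$ elements. Here $C_\eta$ does not depend on $p$.

Indeed, all members of a tuple are diagonalized by one Kronecker product of $d$ orthogonal matrices of order $N$. A net for these has $\exp\{C_\eta N^2\}$ elements. The eigenvalues of each member have the form $(1+\exp\sum_ia_{i,t_i})^{-1}$. Their values rounded to a fixed grid are determined by the position of $(a_{i,t})\in\mathbb R^{dN}$ relative to $O(n)$ hyperplanes. This leaves $\exp\{O(N\log N)\}$ possibilities.

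Take also a fixed finite $\eta$-net of orthonormal bases of $\mathbb R^p$. Consider one element of each net, giving matrices $R_j^\circ$ and vectors $\boldsymbol u_j^\circ$. The vectors $\mathbf X\boldsymbol u_j^\circ$ are independent and standard normal. Thus $\sum_j\|R_j^\circ\mathbf X\boldsymbol u_j^\circ\|^2$ is a weighted chi-square variable with weights at most 4. By (B.1), its mean is at least $\kappa pn$. By Laurent and Massart (2000, Lemma 1),
$$P\Big\{\sum_j\|R_j^\circ\mathbf X\boldsymbol u_j^\circ\|^2\le\kappa pn/2\Big\}\le e^{-\kappa pn/64}.$$

However, (B.2) implies that this sum is at most $C'(\delta_0+\eta^2)pn$ for some elements of the nets, with $C'$ depending only on $f$. Choose $\delta_0$ and $\eta$ so that $C'(\delta_0+\eta^2)<\kappa/2$. The probability that such a $Q$ exists is then at most
$$\exp\{C_\eta N^2+o(N^2)-\kappa pN^d/64\}+o(1).$$
This tends to zero if $d\ge3$, or if $d=2$ and $p>64C_\eta/\kappa$. $\square$
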